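\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\algo}{\textsc{RadaBound}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{A Sample Splitting Proof of the RadaBound Guarantee for Fixed Queries, and a Counterexample for Adaptive Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \algo{} procedure of De Stefani and Upfal answers statistical queries on a holdout sample until an estimate of their Rademacher Complexity becomes too large. Its main theorem asserts that the answers are accurate with high probability, however adaptively the queries are chosen. That statement cannot be proved at full strength because it is false: two queries violate it with probability one. We prove the guarantee for queries fixed in advance, with the constants of the original algorithm and for all values of its parameters. The proof rests on a deterministic inequality, which bounds the generalization error by twice the Empirical Rademacher Complexity plus an average of ordinary holdout errors.
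\end{abstract}

\section{Introduction}
A holdout sample gives reliable estimates for functions chosen without looking at it. In practice, an analyst often chooses the next function after seeing the estimates for the previous ones, and may gradually \emph{overfit} the sample. It would be useful to detect this from the data and to stop in time.

De Stefani and Upfal~\cite{DU} proposed \algo{} for this purpose. Their main result \cite[Theorem 7]{DU} states that if the procedure has not halted after $k$ adaptively selected queries, then all $k$ answers are within $\epsilon$ of the true expectations with probability greater than $1-\delta$. The argument has two parts: martingale tail bounds for a fixed family of functions, and a reduction from adaptive queries to fixed ones.

\smallskip
\noindent\textbf{Our Results:}
We do not prove that theorem as stated. We refute it (Theorem~\ref{thm:false}) and prove a corrected version (Theorem~\ref{thm:main}). The correction gives the original guarantee for fixed queries, and loses a factor $N$ in the error probability when the analyst can reach $N$ different query sets.

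The simplification comes from reading a vector of Rademacher signs as a split of the sample into a training part and a test part. This yields a form of symmetrization that holds for every individual sample (Lemma~\ref{lem:split}). A tail bound follows in a few lines (Theorem~\ref{thm:short}), with no ghost sample, variance computation, or Bernstein inequality. It justifies the algorithm's stopping rule for up to $23$ sign vectors, and for the $32$ vectors used in the experiments of~\cite{DU} whenever $\epsilon\geq0.063$. A second argument from the same lemma, comparable in length to the original one, covers all parameters (Theorem~\ref{thm:all}). We use no result of~\cite{DU}.

\smallskip
\noindent\textbf{Related Work:}
Rademacher bounds on the generalization error go back to Koltchinskii~\cite{Kol} and to Bartlett, Boucheron and Lugosi~\cite{BBL}. The usual proof symmetrizes in expectation and then applies McDiarmid's inequality~\cite{McD}. The closest later work on the estimator used in~\cite{DU} is by Pellegrina et al.~\cite{PCVR} and Pellegrina~\cite{Pel}. These papers treat fixed families by combining several concentration inequalities.

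The relation between Rademacher averages and splits of the sample is known through the maximum discrepancy~\cite{BBL} and the permutational complexity of Tolstikhin, Zhivotovskiy and Blanchard~\cite{TZB}. We are not aware of an earlier statement of Lemma~\ref{lem:split}. Controlling an average of holdout errors by convexity is an idea of Blum, Kalai and Langford~\cite{BKL}. Our second argument bounds the derivative of a moment generating function in the manner of Chatterjee~\cite{Cha}, and uses the known self-bounding property of Rademacher averages \cite[Example 3.12]{BLM}.

It is well known that two adaptive queries can defeat exact empirical answers; see Smith's survey~\cite{Smi}. Our counterexample is this attack, arranged so that the stopping rule does not detect it. Cohen et al.~\cite{CKMSST} prove general limitations for mechanisms with little or no randomness. The union bound over an analyst's possible choices is the description length argument of Dwork et al.~\cite{Dwo}. Rogers et al.~\cite{Rog} use such bounds to obtain valid, instance-specific confidence intervals for adaptive queries.

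\smallskip
\noindent\textbf{Paper organization:}
Section~\ref{sec:process} describes the procedure and the counterexample. Section~\ref{sec:bounds} proves the tail bounds, and Section~\ref{sec:algo} derives the corrected guarantee. Section~\ref{sec:compare} compares the bounds with earlier ones.

\section{The \algo{} Process}\label{sec:process}
Let $\bar x=(x_1,\dots,x_m)\sim\D^m$ be the sample, and fix $\epsilon,\delta\in(0,1)$ and an integer $\ell\geq1$. A query is a measurable function with values in $[0,1]$. We write $\D f=\E_{\D}[f]$ and $u_+=\max\{u,0\}$. For a finite nonempty family $\F$ of queries, let
\begin{align*}
\Psi(\F,\bar x)&=\max_{f\in\F}\Big|\frac1m\sum_{i=1}^m f(x_i)-\D f\Big|,\\
\tilde R^{\F}&=\frac1\ell\sum_{j=1}^{\ell}\max_{f\in\F}\Big|\frac1m\sum_{i=1}^m\sigma_{j,i}f(x_i)\Big|.
\end{align*}
Here the $\sigma_{j,i}$ are independent uniform signs, independent of $\bar x$. The absolute value in $\tilde R^{\F}$ expresses the convention of~\cite{DU} that the family is closed under negation.

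\smallskip
\noindent\textbf{The process:}
The signs are drawn once. At step $k$ the analyst submits $f_k$, and we set $\F_k=\{f_1,\dots,f_k\}$. The procedure returns $\frac1m\sum_i f_k(x_i)$ if
\begin{equation}\label{eq:test}
\exp\Big(-\frac{m\,(\epsilon-2\tilde R^{\F_k})_+^2}{c_\ell+4\epsilon/3}\Big)\leq\delta(1-\delta),
\end{equation}
and halts otherwise,\footnote{This is line 11 of Algorithm 1 in~\cite{DU}. We correct its misprinted minimum to a maximum, as in line 12, and restore the parentheses around the denominator, as in Theorem 4 there. The estimate includes the query being answered.} where
\[
c_\ell=\frac{\ell+4\sqrt\ell+20}{2\ell}=\frac12+\frac2{\sqrt\ell}+\frac{10}{\ell}.
\]

\smallskip
\noindent\textbf{The generalization error of the iterative process:}
Call a stopping rule \emph{nontrivial} if there is an $\eta\in(0,1]$ such that it answers whenever $\tilde R^{\F_k}\leq\eta$. Rule~\eqref{eq:test} is monotone in the estimate, so it is nontrivial unless it rejects every positive value. The same holds for the alternative rules in~\cite{DU}, including the one based on the central limit theorem.

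\begin{theorem}\label{thm:false}
For any $m,\ell,\epsilon$ and any nontrivial stopping rule, there are a distribution on a finite set and a deterministic analyst such that, for every sample and all signs, two queries are answered and $\Psi(\F_2,\bar x)>\epsilon$.
\end{theorem}
\begin{IEEEproof}
Let $\D$ be uniform on $\{1,\dots,n\}$ with $n>2m/(1-\epsilon)$, and let $n_z$ count the occurrences of $z$ in $\bar x$. The first query is $f_1(z)=\eta(m+1)^{-z}$. Since $0\leq f_1\leq\eta$, it is answered, and the answer is
\[
\frac\eta m\sum_{z=1}^n n_z(m+1)^{-z}.
\]
As $0\leq n_z\leq m$, the analyst recovers all the $n_z$ as digits in base $m+1$. The second query is the indicator of $U=\{z:n_z=0\}$. It vanishes on the sample, so $\tilde R^{\F_2}=\tilde R^{\F_1}\leq\eta$ and the procedure returns $0$. Its expectation is at least $1-m/n>\epsilon$.
\end{IEEEproof}

Since the failure is certain, no conditioning on the answers can remove it. The reduction in~\cite{DU} breaks down where it applies tail bounds for fixed families to $\F_k$, which depends on the sample. Nor is the statement true if one freezes the queries and draws a new sample. After $f_1$, the analyst can submit the indicators of all subsets of $U$ without changing the estimate, and this family has error at least $1-2m/n>\epsilon$ on every sample.

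The attack does not require high precision. Take $m=4000$ and $\ell=32$, as in the experiments of~\cite{DU}, with $\epsilon=0.05$, $\delta=0.1$ and $n=8000$. Submit the indicators of the $n$ singletons, and then that of $U$. Except with probability at most $n(m/n)^{20}/20!<10^{-20}$, every $n_z$ is below $20$. Then the estimate stays below $0.005$ and the left side of~\eqref{eq:test} stays below $0.01$. All the queries are answered, and the last answer has error at least $1/2$.

\section{Bounding $\Psi(\F,\bar x)$ by Sample Splitting}\label{sec:bounds}
In this section $\F$ is fixed, and we abbreviate $\Psi=\Psi(\F,\bar x)$ and $\tilde R=\tilde R^{\F}$. Let $\G=\F\cup(-\F)$. Each $g\in\G$ takes its values in $[0,1]$ or in $[-1,0]$. We work with the unnormalized quantities
\begin{align*}
S&=m\Psi=\max_{g\in\G}\sum_{i=1}^m\big(\D g-g(x_i)\big),\\
r&=\E_\sigma\max_{g\in\G}\sum_{i=1}^m\sigma_i g(x_i),
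\end{align*}
where $\sigma$ is a uniform sign vector. Thus $r/m=\E[\tilde R\mid\bar x]$ is the Empirical Rademacher Complexity. We identify $\sigma$ with the uniformly random set $I=\{i:\sigma_i=1\}$.

\begin{definition}
For $I\subseteq\{1,\dots,m\}$, let $g_I\in\G$ maximize
\[
\Phi_I(g)=|I|\,\D g-\sum_{i\notin I}g(x_i),
\]
with ties broken by a fixed order on $\G$. The \emph{holdout error} of $I$ is
\[
H_I=\sum_{i\in I}\big(\D g_I-g_I(x_i)\big).
\]
\end{definition}

The function $g_I$ is chosen using only the observations outside $I$. Given those observations, $H_I$ is therefore a sum of $|I|$ independent centered variables, each confined to an interval of length one.

\begin{lemma}\label{lem:split}
For every sample, $S\leq2r+2\,\E_I H_I$.
\end{lemma}
\begin{IEEEproof}
Each index lies in $I$ with probability $1/2$, so
\[
S=\max_{g\in\G}2\,\E_I\Phi_I(g)\leq2\,\E_I\Phi_I(g_I).
\]
Moreover, $\Phi_I(g_I)=H_I+\sum_i\sigma_i g_I(x_i)$, and the last sum has average at most $r$.
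\end{IEEEproof}

\subsection{Tail bounds with the estimated complexity}
The only concentration result we quote is the bounded differences inequality, in its exponential form \cite{McD}, \cite[Section 6.1]{BLM}. If $Y$ is a function of independent variables, and changing the $i$-th variable changes $Y$ by at most $b_i$, then for all real $\lambda$,
\begin{equation}\label{eq:bd}
\E e^{\lambda(Y-\E Y)}\leq\exp\Big(\frac{\lambda^2}{8}\sum_i b_i^2\Big).
\end{equation}
We first use it to replace $r$ by its estimate.

\begin{lemma}\label{lem:mc}
Let $Y$ be a bounded function of $\bar x$, let $a,t>0$, and put $v=a+8/\ell$ and $\lambda=2t/v$. If $\E e^{\lambda(Y-2r)}\leq e^{a\lambda^2m/4}$, then
\[
\Pr\big(Y/m\geq2\tilde R+t\big)\leq e^{-mt^2/v}.
\]
\end{lemma}
\begin{IEEEproof}
Given $\bar x$, the variable $2m\tilde R$ has mean $2r$, and each of the $m\ell$ signs changes it by at most $4/\ell$. By~\eqref{eq:bd},
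\[
\E\big[e^{\lambda(2r-2m\tilde R)}\mid\bar x\big]\leq e^{2\lambda^2m/\ell}.
\]
Hence $\E e^{\lambda(Y-2m\tilde R)}\leq e^{v\lambda^2m/4}$. Markov's inequality gives the bound $e^{-\lambda mt+v\lambda^2m/4}=e^{-mt^2/v}$.
\end{IEEEproof}

\begin{theorem}\label{thm:short}
For a fixed family and any $t>0$,
\[
\Pr\big(\Psi\geq2\tilde R+t\big)\leq\exp\Big(-\frac{mt^2}{1+8/\ell}\Big).
\]
\end{theorem}
\begin{IEEEproof}
Let $\lambda>0$. For fixed $I$, conditioning on the observations outside $I$ and applying~\eqref{eq:bd} gives $\E e^{2\lambda H_I}\leq e^{\lambda^2|I|/2}$. Since $I^c$ is also uniform, Lemma~\ref{lem:split} reads $S-2r\leq\E_I[H_I+H_{I^c}]$. By the Jensen and Cauchy--Schwarz inequalities,
\[
\E e^{\lambda(S-2r)}
\leq\E_I\sqrt{\E_{\bar x}e^{2\lambda H_I}\;\E_{\bar x}e^{2\lambda H_{I^c}}}
\leq e^{\lambda^2m/4}.
\]
Apply Lemma~\ref{lem:mc} with $Y=S$ and $a=1$.
\end{IEEEproof}

\smallskip
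\noindent\textbf{Alternative bound for many sign vectors:}
Theorem~\ref{thm:short} is all that rule~\eqref{eq:test} requires when $1+8/\ell\leq c_\ell+4\epsilon/3$. For the remaining parameters, we use the fact that the rule answers only when the estimated complexity is small.

We need one estimate for exponential reweighting. Let $\TV(P,Q)=\sup_W\,(P(W)-Q(W))$, the supremum being over events. If a function takes values in an interval of length $b$, its means under $P$ and $Q$ differ by at most $b\,\TV(P,Q)$.

\begin{lemma}\label{lem:tilt}
Let $A$ and $B$ be measurable functions with values in $[0,1]$ and $[0,2]$, respectively. Let $0\leq\lambda\leq3/2$, and let $P,Q$ be probability measures with $dQ\propto e^{\lambda(A-B)}dP$. Then
\[
\Big(1-\frac{2\lambda}3\Big)\TV(P,Q)\leq\lambda\Big(\frac14+\frac23\E_QB\Big).
\]
\end{lemma}
\begin{IEEEproof}
Define probability measures $dP_s\propto e^{s(B-A)}dQ$, so that $P_0=Q$ and $P_\lambda=P$. For an event $W$, the probability $p=P_s(W)$ satisfies
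\begin{align*}
\frac{dp}{ds}&=\E_{P_s}\big[(\ind_W-p)(B-A)\big]\\
&\leq p(1-p)+(1-p)\,\E_{P_s}[B\ind_W]\\
&\leq p(1-p)+2p\big(\tfrac13-p\big)_++\tfrac23\E_{P_s}B\\
&\leq\tfrac14+\tfrac23\E_{P_s}B.
\end{align*}
The third line uses $1-p=\frac23+(\frac13-p)$ and $0\leq\E_{P_s}[B\ind_W]\leq2p$. The last uses $p(1-p)\leq\frac14$ when $p\geq\frac13$, and $\frac53p-3p^2\leq\frac{25}{108}<\frac14$ otherwise.

Put $h(s)=\TV(P_s,Q)$ and $c=\frac14+\frac23\E_QB$. We have $\E_{P_s}B\leq\E_QB+2h(s)$. Integrating and taking the supremum over $W$ gives
\[
h(s)\leq cs+\frac43\int_0^s h(u)\,du.
\]
By Gr\"onwall's inequality, $h(\lambda)\leq\frac{3c}4(e^y-1)$, where $y=4\lambda/3\in[0,2]$. Convexity of the exponential gives $e^y-1\leq y(e^y+1)/2$, that is, $(1-y/2)(e^y-1)\leq y$. Thus $(1-y/2)h(\lambda)\leq c\lambda$.
\end{IEEEproof}

\begin{theorem}\label{thm:all}
For a fixed family and $0<t\leq\epsilon$,
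\[
\Pr\big(\min\{\Psi,\epsilon\}\geq2\tilde R+t\big)\leq\exp\Big(-\frac{mt^2}{\frac12+\frac8\ell+\frac{4\epsilon}3}\Big).
\]
\end{theorem}
\begin{IEEEproof}
Let $r_i$ be defined as $r$ with the $i$-th summand omitted, and let $B_i=2(r-r_i)$. We have the self-bounding property
\begin{equation}\label{eq:self}
0\leq B_i\leq2,\qquad\sum_i B_i\leq2r.
\end{equation}
Indeed, $r\geq r_i$ by Jensen's inequality in $\sigma_i$. If $g$ attains the maximum for a given $\sigma$, then omitting the $i$-th summand lowers that maximum by at most $\sigma_ig(x_i)$. These numbers are at most one and add up to the maximum itself. Averaging over $\sigma$ proves~\eqref{eq:self}.

Let $Y=\min\{S,m\epsilon\}$ and $Z=Y-2r$. Fix $0\leq\lambda\leq3/2$, and let $Q$ be the law on samples with $dQ\propto e^{\lambda Z}d\D^m$. Let $Q_i$ be the conditional law of $x_i$ under $Q$ given the other observations, and let $d_i=\TV(\D,Q_i)$.

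For $i\in I$, the choice of $g_I$ does not depend on $x_i$. Hence $\E_Q[\D g_I-g_I(x_i)]\leq\E_Qd_i$, and Lemma~\ref{lem:split} gives
\begin{equation}\label{eq:tv}
\E_QZ\leq2\,\E_I\sum_{i\in I}\E_Qd_i=\sum_{i=1}^m\E_Qd_i.
\end{equation}

When only $x_i$ varies, $r_i$ is constant and $Y$ stays in an interval of length one. Thus $dQ_i\propto e^{\lambda(A-B_i)}d\D$, where $A$ is a translate of $Y$ with values in $[0,1]$. Apply Lemma~\ref{lem:tilt} to $\D$ and $Q_i$, average under $Q$, and sum over $i$. Using~\eqref{eq:tv}, \eqref{eq:self} and $2r\leq m\epsilon-Z$, we obtain
\begin{align*}
\Big(1-\frac{2\lambda}3\Big)\E_QZ
&\leq\lambda\Big(\frac m4+\frac23\E_Q[2r]\Big)\\
&\leq\lambda\Big(\frac m4+\frac{2m\epsilon}3\Big)-\frac{2\lambda}3\E_QZ.
\end{align*}
The terms $\frac{2\lambda}3\E_QZ$ cancel. With $a=\frac12+\frac{4\epsilon}3$, this leaves
\[
\frac{d}{d\lambda}\ln\E e^{\lambda Z}=\E_QZ\leq\frac{a\lambda m}2.
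\]
Integration gives $\E e^{\lambda Z}\leq e^{a\lambda^2m/4}$ for $0\leq\lambda\leq3/2$. Since $t\leq\epsilon$, the value $\lambda=2t/(a+8/\ell)$ is in this range, and Lemma~\ref{lem:mc} applies.
\end{IEEEproof}

\section{The Guarantee for the \algo{} Algorithm}\label{sec:algo}
\noindent\textbf{Stopping rule:}
Say that the procedure \emph{errs at step $k$} if it answers the $k$-th query and $\Psi(\F_k,\bar x)>\epsilon$. We bound the probability of this event.\footnote{One cannot instead condition on not halting, even for one fixed query. Let $\D$ be uniform on $[0,1]$, $f(z)=z\ind\{z>1/2\}$ and $\epsilon<3/8$. Choose $m,\delta$ so that \eqref{eq:test} is an equality at $\tilde R=0$. Given that the query is answered, it almost surely vanishes on the sample, and its error is $3/8$.} By Theorem~\ref{thm:false}, some restriction on the analyst is necessary.

\begin{theorem}\label{thm:main}
Fix $m,\ell,k\geq1$ and $\epsilon,\delta\in(0,1)$. Suppose that whenever step $k$ is reached, $\F_k$ belongs to a list of $N$ families fixed before the sample and the signs are drawn. Under rule~\eqref{eq:test}, \algo{} errs at step $k$ with probability at most $N\delta(1-\delta)$. In particular, for a query sequence fixed in advance, this probability is less than $\delta$.
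\end{theorem}
\begin{IEEEproof}
Put $\beta=\delta(1-\delta)$ and
\[
v=\frac8\ell+\min\Big\{1,\frac12+\frac{4\epsilon}3\Big\},\qquad
t=\sqrt{\frac{v\ln(1/\beta)}m}.
\]
Since $v\leq c_\ell+4\epsilon/3$, passing the test~\eqref{eq:test} implies $2\tilde R^{\F_k}+t\leq\epsilon$. If $t>\epsilon$, no query is answered. Otherwise, an error at step $k$ implies
\[
\min\{\Psi(\F,\bar x),\epsilon\}\geq2\tilde R^{\F}+t
\]
for some family $\F$ on the list. For each such family, the better of Theorems~\ref{thm:short} and~\ref{thm:all} bounds the probability of this event by $e^{-mt^2/v}=\beta$. Take a union bound over the list.
\end{IEEEproof}

The proof also allows the denominator in~\eqref{eq:test} to be replaced by the strictly smaller number $v$.

\smallskip
\noindent\textbf{Adaptivity within a fixed class:}
Suppose that all queries come from a finite class $\F$ fixed in advance, and that the test uses $\tilde R^{\F}$ in place of $\tilde R^{\F_k}$. Then $\Psi(\F_k,\bar x)\leq\Psi(\F,\bar x)$ for every $k$. The same proof with $N=1$ shows that the probability of ever returning an inaccurate answer is less than $\delta$, however the queries are selected from $\F$.

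\section{Comparison with Martingale Based Bounds}\label{sec:compare}
The standard proof shows that $\E[\Psi-2\tilde R]\leq0$ with a ghost sample. It then applies~\eqref{eq:bd}, with differences $3/m$ for the observations and $4/(m\ell)$ for the signs. This gives the denominator $9/2+8/\ell$ where Theorem~\ref{thm:short} has $1+8/\ell$, and it reaches $c_\ell$ only for $\ell=1$.

The derivation of $c_\ell$ in~\cite{DU} has a gap that is separate from adaptivity. The proof of Theorem 2 there writes the martingale increment of an observation as an average of $\ell$ increments, one for each sign vector, and treats them as uncorrelated. At that stage the signs have been integrated out, so the $\ell$ increments are the same random variable and averaging does not reduce the variance. The proofs of Theorems 3, 4 and 6 of~\cite{DU} depend on this step.

Our Theorem~\ref{thm:short} recovers the two finite-sample bounds on $\Pr(\Psi>2\tilde R+t)$ in the following ranges.
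\begin{itemize}
\item Theorem 4 of~\cite{DU} states the bound $e^{-mt^2/(c_\ell+4t/3)}$. Ours is smaller if $\ell\leq23$, since then $2/\sqrt\ell+2/\ell>1/2$. It is also smaller for every $\ell$ if $t\geq3/8$.
\item Theorem 3 of~\cite{DU} states, for $0<\alpha<t$, the bound
\[
e^{-2m(t-\alpha)^2}+e^{-3m\ell\alpha^2/(30+8\ell\alpha)}.
\]
Let $w=\sqrt{1/2}+\sqrt{10/\ell}$. Either $t-\alpha\leq t\sqrt{1/2}/w$ or $\alpha\leq t\sqrt{10/\ell}/w$, so one of the two terms is at least $e^{-mt^2/w^2}$. For $\ell\leq80$ we have $w^2>1+8/\ell$, and our bound is smaller.
\end{itemize}
We do not settle these auxiliary statements for all parameters, and we do not treat the asymptotic Theorem 6 of~\cite{DU}. None of them is needed for rule~\eqref{eq:test}.

\section{Conclusion}
The Rademacher Complexity of the queries actually asked does not certify an adaptive analysis, because a query built to vanish on the sample leaves the estimate unchanged. For a family fixed in advance, the finite-sample stopping rule of \algo{} is valid with its original constants. Both of our tail bounds come from one observation: each sign vector splits the sample, and a function selected on one part can be tested on the other.

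\end{document}
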